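\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Poin}{C_{\mathrm{P}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\renewcommand{\thetheorem}{\Alph{theorem}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}

\title{Wasserstein GANs with Gradient Penalty and Optimal Critics\\ Collapse to the Data Mean in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A central argument for Wasserstein GANs is that their critic can be trained to optimality, and that doing so prevents mode collapse. For the gradient penalty version (WGAN-GP), Milne and Nachman showed that the optimal critic solves a congested transport problem, and suggested that congestion explains the diversity of the generated samples. We prove that in high dimension the optimal critic causes collapse. For a smooth generated distribution, and under concentration assumptions, the gradient of every nearly optimal critic at a typical generated point $x$ is a positive multiple of $x-m$ up to a vanishing relative error, where $m$ is the mean of the data. To leading order, the generator receives no other information about the data. The only exceptions are generated distributions close to one explicit curve of measures. It follows that training with optimal critics and exact population gradients contracts the generator to the data mean, up to its output noise, and keeps it there. This happens even for Gaussian data and a linear generator that can represent them exactly. In dimension $d$, an initial Wasserstein error of $\log^3 d$ grows to order $\sqrt d$, while exact Kantorovich potentials, or even affine critics, correct the same error. The results hold for both the one-sided and the two-sided penalty.
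\end{abstract}

\section{Introduction}\label{sec:intro}

Wasserstein GANs \cite{arjovsky} fit a generated distribution $\mu$ to a data distribution $\nu$ on $\RR^d$ using the dual formula
\begin{equation}\label{eq:W1}
W_1(\mu,\nu)=\max\{\EE u(X)-\EE u(Y)\mid u\text{ is $1$-Lipschitz}\},\qquad X\sim\mu,\ Y\sim\nu .
\end{equation}
Training alternates between improving the critic $u$ and adjusting the generator so that its samples move along $-\nabla u$. In WGAN-GP \cite{gulrajani}, the Lipschitz constraint becomes a penalty. Take $X$ and $Y$ independent, let $\rho_t$ be the law of $Z_t=(1-t)X+tY$, and put $\sigma=\int_0^1\rho_t\,dt$. The critic maximizes one of
\begin{align}
J(u)&=\EE u(X)-\EE u(Y)-\frac\lambda2\int(|\nabla u|-1)_+^2\,d\sigma,\label{eq:J}\\
J_2(u)&=\EE u(X)-\EE u(Y)-\frac\lambda2\int(|\nabla u|-1)^2\,d\sigma.\label{eq:J2}
\end{align}

The basic theoretical question about this algorithm is whether it works under ideal conditions, with unlimited data and an unrestricted critic that is optimized before every generator step. There have been several reasons to think so. Arjovsky, Chintala and Bottou \cite{arjovsky} argued that an optimal Wasserstein critic rules out mode collapse. Mescheder, Geiger and Nowozin \cite{mescheder} showed that WGAN-GP can fail to converge with a fixed number of critic updates, but left open that an exactly optimal critic restores convergence. Milne and Nachman \cite{milne} identified $\sup J$ as the cost of a congested transport problem. Since congestion makes concentration of mass expensive, they suggested that it may protect WGAN-GP from the attraction towards averaged samples which Stanczuk et al.\ \cite{stanczuk} had found for minibatch Wasserstein distances.

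We show that the answer in high dimension is negative. Write $m=\EE Y$. Our contributions are the following.
\begin{enumerate}[i.]
\item We determine the signal that the generator receives. Under smoothness of $\mu$ and concentration of $\mu$ and $\nu$, the field $-\nabla u$ points from typical generated samples to $m$, with a relative error that vanishes as the effective dimension of the data grows.
\item We locate the possible exceptions. They lie near a single curve of measures, formed by the laws of exponential moving averages of data samples.
\item We prove that training with optimal critics collapses the generator to $m$, up to its output noise, and that the collapse is permanent. The hidden layers may be trained in any way that keeps their output normalized and concentrated.
\item We give a realizable Gaussian example in which collapse occurs from an almost perfect initialization, although weaker critics for the same objective succeed.
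\item We show that these conclusions hold for both \eqref{eq:J} and \eqref{eq:J2}, and for approximate maximizers. For the first conclusion, relative accuracy $o(d^{-1/2})$ in the critic's objective is enough.
\end{enumerate}

Section \ref{sec:background} recalls the concentration inequalities we use, and Section \ref{sec:main} states the results. Section \ref{sec:related} compares them with earlier work. The proofs are outlined in Section \ref{sec:proofs} and given in full in Appendix \ref{sec:appendix}. Section \ref{sec:discussion} discusses consequences and limitations.

\section{Background on concentration of measure}\label{sec:background}

For a random vector $U$, write $\norm{U}_q=(\EE|U|^q)^{1/q}$. The Poincar\'e constant $\Poin(U)$ of $U$, or of its law, is the least number such that
\[
\operatorname{Var}\phi(U)\le \Poin(U)\,\EE|\nabla\phi(U)|^2
\]
for all smooth Lipschitz $\phi$. If $U$ has a density, the inequality extends to all Lipschitz $\phi$ by mollification. We have $\Cov(U)\preceq \Poin(U)I$ and $\Poin(MU)\le\norm{M}_{\rm op}^2\Poin(U)$. The constant is subadditive under independent sums, so
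\begin{equation}\label{eq:tensor}
\Poin(\rho_t)\le \Poin(\mu)+t^2\Poin(\nu).
\end{equation}
If $\Poin(U)\le\varsigma^2$ and $\phi$ is $1$-Lipschitz, then $\operatorname{Var}\phi(U)\le\varsigma^2$. Moreover, by Bobkov and Ledoux \cite{bobkov}, $\EE e^{s(\phi(U)-\EE\phi(U))}\le(2+s\varsigma)/(2-s\varsigma)$ for $0\le s<2/\varsigma$. Hence
\begin{equation}\label{eq:conc}
\EE\exp\big(|\phi(U)-\EE\phi(U)|/\varsigma\big)\le6 .
\end{equation}
The variance bound for $\phi=|\cdot|$ gives
\begin{equation}\label{eq:shell}
\EE|U|\ge\norm{U}_2-\varsigma,\qquad \big\lVert\,|U|-\norm{U}_2\big\rVert_2\le2\varsigma .
\end{equation}

Many distributions have Poincar\'e constants that do not grow with the dimension. The output of an $L$-Lipschitz network with standard Gaussian input has constant at most $L^2$. A product measure has the largest constant of its factors, so it can have a bounded constant and $2^d$ modes. A Gaussian with covariance $\Sigma$ has constant $\norm{\Sigma}_{\rm op}$. When the total variance of $\nu$ is of order $d$, we therefore regard $d/\Poin(\nu)$ as the effective dimension of the data.

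\section{Main results}\label{sec:main}

\subsection{Definition of the problems}

Assume that $\mu$ has a density and that $\mu,\nu$ have finite second moments. Then $\rho_t$ has a density for $t<1$, and $J$ and $J_2$ are defined on all Lipschitz functions. Suprema are taken over this class. For $\eps\in[0,1]$, a Lipschitz critic $u$ is \emph{$\eps$-optimal} if
\[
J(u)\ge(1-\eps)\sup J .
\]
We have $J_2\le J$, and Lemma \ref{lem:relax} shows that $\sup J_2=\sup J$. Thus a critic with $J_2(u)\ge(1-\eps)\sup J_2$ is also $\eps$-optimal, and our theorems cover both penalties. An exact maximizer exists after completing the class of critics in the norm $\norm{\nabla u}_{L^2(\sigma)}$. Our theorems apply to it with $\eps=0$ (see Appendix \ref{app:A}).

The exceptional distributions are defined as follows. Let $Y_0,Y_1,\dots$ be independent samples from $\nu$, and set
\[
\nu^t=\operatorname{Law}\Big(\sum_{j\ge0}t(1-t)^jY_j\Big),\qquad
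\Gamma=\{\nu^t\mid 0<t\le1\},\qquad W_1(\mu,\Gamma)=\inf_{0<t\le 1}W_1(\mu,\nu^t).
\]
The curve $\Gamma$ runs from the point mass at $m$, as $t\to0$, to $\nu^1=\nu$. Every member has mean $m$, so
\begin{equation}\label{eq:mean}
W_1(\mu,\Gamma)\ge|\EE X-m| .
\end{equation}

For the training dynamics, let $\mu_k$ be the law of
\begin{equation}\label{eq:gen}
X_k=b_k+M_kH_k+\eta N .
\end{equation}
Here $H_k\in\RR^{d'}$ is the output of the hidden layers at step $k$, the pair $(b_k,M_k)$ is the last layer, and $N\sim\cN(0,I_d)$ is independent output noise of fixed size $\eta>0$. The noise ensures that $\mu_k$ has a density. Given a critic $u_k$ for the pair $(\mu_k,\nu)$, the last layer takes a gradient step on $\EE u_k(X_k)$:
\begin{equation}\label{eq:update}
b_{k+1}=b_k-\gamma\,\EE\nabla u_k(X_k),\qquad
M_{k+1}=\operatorname{Proj}\big(M_k-\gamma\,\EE[\nabla u_k(X_k)H_k^\top]\big).
\end{equation}
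The map $\operatorname{Proj}$ is the Frobenius projection onto $\{\norm{M}_{\rm op}\le K\}$, for a fixed $K$. As in \cite{gulrajani}, the generator step does not differentiate the penalty. We prescribe no update rule for the hidden layers.

\subsection{Statement of the main results}

Throughout, $d\ge3$ and $K,P\ge1$. Errors are measured by
\[
\Delta=\sqrt P\,\log^{5/2}d+d^{3/4}\sqrt\eps .
\]

\begin{theorem}\label{thm:A}
Let $a=\norm{X-m}_2$, and assume that
\begin{enumerate}
\item $\mu$ has density $e^{-V}$ with $V\in C^2(\RR^d)$ and $\nabla^2V\preceq KI$, and $\Poin(\mu)\le K$;
\item $\Poin(\nu)\le P$;
\item $d/K\le a^2\le Kd$, \ $\EE|Y-m|^2\le Kd$, \ and \ $0<\lambda\le K\sqrt d$.
\end{enumerate}
There is a constant $C$, depending only on $K$, such that if
\begin{equation}\label{eq:away}
W_1(\mu,\Gamma)\ge C\sqrt P\log d,
\end{equation}
then every $\eps$-optimal critic $u$ satisfies
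\begin{equation}\label{eq:main}
\Big\lVert\frac{\lambda a}{\lambda+a}\,\nabla u(X)-(X-m)\Big\rVert_{4/3}\le C\Delta .
\end{equation}
\end{theorem}

The vector $X-m$ has length about $a\asymp\sqrt d$. The relative error in \eqref{eq:main} therefore vanishes whenever $d/P\gg\log^5d$ and $\eps\ll d^{-1/2}$. For bounded $P$ and an exact critic, it is $O(d^{-1/2}\log^{5/2}d)$.

The data need not have a density, and neither measure needs to be log-concave. The upper bound on $\nabla^2V$ holds for any distribution convolved with $\cN(0,K^{-1}I)$. The condition on $\lambda$ includes every fixed penalty weight. Some condition like \eqref{eq:away} is necessary, since the zero critic is optimal when $\mu=\nu$. By \eqref{eq:mean}, it holds as soon as the two means differ by $C\sqrt P\log d$.

The next theorem says that the effect persists throughout training. Let
\[
\mu_\infty=\cN(m,\eta^2I)
\]
be the law of the generator that ignores its hidden layers and outputs the data mean plus noise.

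\begin{theorem}\label{thm:B}
Assume that
\begin{enumerate}
\item for every $k$, $\EE H_k=0$, $\Cov(H_k)\succeq K^{-1}I$ and $\Poin(H_k)\le K$;
\item $K^{-1}\le\eta\le K$, \ $\norm{M_0}_{\rm op}\le K$, \ and \ $0<\lambda\le K\sqrt d$;
\item $\Poin(\nu)\le P$, \ $\EE|Y-m|^2\le Kd$, \ and \ $W_1(\mu_\infty,\Gamma)\ge\sqrt d/K$.
\end{enumerate}
There is a constant $C$, depending only on $K$, with the following property. Suppose that
\[
C\Delta\le|b_0-m|\le K\sqrt d\qquad\text{and}\qquad 0<s:=\gamma(\lambda^{-1}+d^{-1/2})\le1/C .
\]
Then, for every choice of $\eps$-optimal critics $u_k$, the iterates \eqref{eq:update} satisfy
\[
W_2(\mu_k,\mu_\infty)\le C\big(\sqrt d\,e^{-sk/C}+\Delta\big)\quad\text{for all }k\ge0,
\qquad
\liminf_{k\to\infty}W_1(\mu_k,\nu)\ge\frac{\sqrt d}{2K}.
\]
\end{theorem}

The last condition in assumption 3 says that moving averages of the data do not look like white noise. By Lemma \ref{lem:aniso}, it holds whenever $P\ll d$ and two subspaces of the same dimension, proportional to $d$, carry variances that differ by a constant factor. This gives the following example.

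\begin{corollary}\label{cor:gauss}
Fix $\lambda>0$ and $\eta\in(0,1]$. There is $C=C(\lambda,\eta)$ such that the following holds for even $d\ge C$ and $0<\gamma\le1/C$. Let $M_*$ be the projection onto the first $d/2$ coordinates, $\nu=\cN(0,M_*+\eta^2I)$, and $H_k\sim\cN(0,I_d)$. Run \eqref{eq:update}, projecting onto $\{\norm{M}_{\rm op}\le2\}$, from $M_0=M_*$ and $|b_0|=\log^3d$. Thus $W_1(\mu_0,\nu)=\log^3d$.
\begin{enumerate}
\item If each $u_k$ is $d^{-3/2}$-optimal, then
\[
\limsup_k W_2(\mu_k,\cN(0,\eta^2I))\le C\log^{5/2}d,\qquad \liminf_kW_1(\mu_k,\nu)\ge\sqrt d/C .
\]
\item If each $u_k$ solves \eqref{eq:W1}, or if each $u_k$ maximizes $J$ among affine functions, then $W_1(\mu_k,\nu)\le\gamma$ for some $k\le|b_0|/\gamma$.
\end{enumerate}
\end{corollary}

\section{Related Work}\label{sec:related}

Our starting point is \cite{milne}. For bounded densities on a bounded convex domain, that paper identifies $\sup J$ with a congested transport cost and expresses the gradient of the critic through the optimal traffic flow. The flow itself is defined implicitly. Theorem \ref{thm:A} computes the gradient at the generated samples, which is where training uses it. The possibility of treating the two-sided penalty by convexification was also raised in \cite{milne}. Lemma \ref{lem:relax} does this with a standard relaxation construction (see \cite{dacorogna}).

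Known mechanisms for the failure of GAN training include imperfect critics and finite samples. The nonconvergence result of \cite{mescheder} uses a fixed number of critic updates. Li et al.\ \cite{li} study a one-dimensional GAN that converges with an optimal discriminator and often fails with first order updates, which is the reverse of the ordering in Corollary \ref{cor:gauss}. The bias in \cite{bellemare} and the averaging effect in \cite{stanczuk} come from minibatches. To our knowledge, collapse of WGAN-GP with optimal critics and population gradients has not been proved before.

The closest empirical observation we know is due to Zhou et al.\ \cite{zhou}. They trained a gradient penalty critic for a very long time on ten images, and reported that its gradients blend several targets and show a form of mode collapse. Korotin, Kolesov and Burnaev \cite{korotin} found that many neural critics give a meaningful approximation of the $W_1$ gradient on their benchmarks. Neither experiment is a test of our theorems: the first uses atomic measures, and the critics in the second are not known to be nearly optimal for $J$.

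The measures $\rho_t$ are also the interpolants of flow matching \cite{lipman,liu,albergo}, where it is well known that the velocity at time zero is $m-x$. Lee et al.\ \cite{lee} observe that flow matching with a time-independent gradient field is a weighted Dirichlet problem, dual to a weighted Beckmann problem. This is the quadratic counterpart of identity \eqref{eq:Jflow} below. That time can be read from a high-dimensional noisy sample is the theme of \cite{sun,sahraee,helbling}. These works concern regression, where the optimum is an explicit conditional expectation. A critic instead solves a nonlinear elliptic equation that couples all times, and our main task is to show that the coupling is weak. The method is in the spirit of Toupin's energy proof of Saint-Venant's principle \cite{toupin} and of Agmon's exponentially weighted estimates \cite{agmon}.

\section{Proof of the main theorems}\label{sec:proofs}

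Translate so that $m=0$, and write $B=\EE|Y|^2$ and $D^2=\EE|X-Y|^2=a^2+B$. For functions of $(t,z)$, let
\[
\langle F,G\rangle_\sigma=\int_0^1\EE[F(t,Z_t)\cdot G(t,Z_t)]\,dt,
\]
with norm $\norm{\cdot}_\sigma$. On functions of $z$ alone, this is the inner product of $L^2(\sigma)$. If $u$ is Lipschitz, the theorems of Rademacher and Fubini give, almost surely,
\begin{equation}\label{eq:ftc}
u(X)-u(Z_t)=\int_0^t\nabla u(Z_{t'})\cdot(X-Y)\,dt' .
\end{equation}
Let $v(t,z)=\EE[X-Y\mid Z_t=z]$, which is the negative of the flow matching velocity. Then
\begin{equation}\label{eq:Jflow}
J(u)=\langle v,\nabla u\rangle_\sigma-\frac\lambda2\norm{(|\nabla u|-1)_+}_\sigma^2 .
\end{equation}

The picture behind the proof is that Lipschitz functions see $\sigma$ as a thin tube. Its length is of order $\sqrt d$, and near $\mu$ its width is of order one. The optimal flow has to follow the tube, and the tube leaves $\mu$ in the direction $-v(0,x)=-x$. A shortcut is available only if $\rho_t$ later returns to $\mu$, and $\rho_t=\mu$ holds exactly when $\mu=\nu^t$. To make this precise, we compare $u$ with a multiple of $|z|$ in an energy norm whose weight decays exponentially along the tube.

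In Sections \ref{sec:sigma} and \ref{sec:proofA}, assumptions 1--3 of Theorem \ref{thm:A} are in force. The letters $c,C,C_1,C_2$ denote positive constants that depend only on $K$, and $c,C$ may change between lines. We may assume $P\le2Kd$, since this follows from \eqref{eq:away} and \eqref{eq:W} below. By \eqref{eq:conc},
\begin{equation}\label{eq:moments}
\norm{X}_8+\norm{Y}_8\le C\sqrt d .
\end{equation}

\subsection{Properties of $\sigma$}\label{sec:sigma}

Set
\[
t_*=\min\{1,2a^2/D^2\}\ge K^{-2},\qquad W=W_1(\mu,\rho_{t_*}).
\]
For fixed $t>0$, the map $\mu\mapsto\rho_t$ contracts $W_1$ by the factor $1-t$ and fixes $\nu^t$. The triangle inequality gives $W_1(\mu,\nu^t)\le W_1(\mu,\rho_t)+(1-t)W_1(\mu,\nu^t)$. Hence
\begin{equation}\label{eq:W}
K^{-2}W_1(\mu,\Gamma)\le W\le D\le\sqrt{2Kd}\le\sqrt2Ka .
\end{equation}
The first lemma provides a coordinate $\tau$ along the tube. It measures time accurately near $\mu$ and stays large afterwards.

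\begin{lemma}\label{lem:clock}
There is $C_1\ge3K$ with the following property. Suppose $1\le R\le d^{1/4}$ and $W\ge C_1R\sqrt P$, and put $T=R/a$. Then $T\le1/2$, and there is a $1$-Lipschitz function $\tau\ge0$ such that:
\begin{enumerate}
\item for $0\le t\le T$,
\[
\Poin(\rho_t)\le2K,\qquad \big\lVert\,|Z_t|-(1-t)a\big\rVert_2\le C_1,\qquad \EE e^{|\tau(Z_t)-at|/C_1}\le C_1;
\]
\item for $T\le t\le1$, \ $\PP(\tau(Z_t)\le R/C_1)\le C_1e^{-R/C_1}$.
\end{enumerate}
\end{lemma}

In the next three lemmas, $R,T,\tau$ are as in Lemma \ref{lem:clock}, and
\[
0<\theta\le\frac1{4C_1},\qquad \omega=e^{-\theta\tau},\qquad \norm{G}_\omega=\norm{\omega^{1/2}G}_\sigma,\qquad n(z)=z/|z| .
\]
The constants do not depend on $\theta$ or $R$. This matters most in the following Poincar\'e inequality across the tube, which says that any function is close to a function of $\tau$.

\begin{lemma}\label{lem:transverse}
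If $g$ is Lipschitz and $|g|\le L$, there is a continuous $h:[0,\infty)\to[-L,L]$ with
\[
\norm{g-h\circ\tau}_\omega^2\le C_2\norm{\nabla g}_\omega^2+4L^2\sup_{T\le t\le1}\EE\omega(Z_t).
\]
\end{lemma}

At early times $Z_t$ reveals little about $Y$, so the field $v$ is almost radial.

\begin{lemma}\label{lem:velocity}
For $0\le t\le T$, \ $\norm{v(t,Z_t)-a\,n(Z_t)}_2\le C\sqrt PR^2$.
\end{lemma}

Finally, estimates under $\sigma$ pass to $\mu$. The loss reflects that $\rho_t$ resembles $\mu$ only for $t$ of order $d^{-1/2}$.

\begin{lemma}\label{lem:transfer}
For every measurable $G:\RR^d\to\RR^d$, \ $\norm{G(X)}_{4/3}\le Cd^{1/4}\norm{G}_\omega$.
\end{lemma}

These four lemmas are proved in Appendix \ref{app:sigma}.

\subsection{Proof of Theorem \ref{thm:A}}\label{sec:proofA}

We first record the fact that lets us treat both penalties together.

\begin{lemma}\label{lem:relax}
If $\mu$ has a density and $\mu,\nu$ have finite second moments, then $\sup J_2=\sup J$.
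\end{lemma}

Let $u$ be $\eps$-optimal. The flux associated with a gradient $p$ is $\Phi(p)=\lambda(|p|-1)_+\,p/|p|$. With $\kappa=1+a/\lambda$ we have $\Phi(\kappa n)=an$, so the natural comparison function is $\kappa|z|$. Define the normalized errors in the critic, the flux and the velocity:
\[
e(z)=\frac{u(z)}\kappa-|z|,\qquad F=\frac{\Phi(\nabla u)-an}{\lambda+a},\qquad \xi=\frac{v-an}{\lambda+a}.
\]

\begin{lemma}\label{lem:EL}
With $\beta=(1+2K^{3/2})^{-1}$, we have almost everywhere
\begin{equation}\label{eq:mono}
|F|\le|\nabla e|,\qquad F\cdot\nabla e\ge\beta|\nabla e|^2 .
\end{equation}
Moreover, for every Lipschitz $\psi$,
\begin{equation}\label{eq:EL}
|\langle F-\xi,\nabla\psi\rangle_\sigma|\le C\sqrt\eps\,\norm{\nabla\psi}_\sigma .
\end{equation}
\end{lemma}

The main estimate is the following.

\begin{proposition}\label{prop:energy}
Let $\theta=\min\{1/(4C_1),\beta/(2\sqrt{C_2})\}$ and $R=20C_1\theta^{-1}\log d$. If the hypotheses of Lemma \ref{lem:clock} hold, then
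\[
\norm{\nabla e}_\omega\le Cd^{-3/4}\Delta .
\]
\end{proposition}

\begin{proof}[Proof sketch]
Testing \eqref{eq:EL} with $\omega e$ produces $\norm{\nabla e}_\omega^2$ and an error term containing $\theta e\,F\cdot\nabla\tau$. Adding a suitable function of $\tau$ to the test function replaces $e$ in this term by $e-h\circ\tau$. Lemma \ref{lem:transverse} then bounds the term by a constant times $\theta\norm{\nabla e}_\omega^2$, which can be absorbed. What remains is $\norm{\xi}_\omega$, which is small by Lemma \ref{lem:velocity}. A truncation of $e$ controls the far part of the tube. The full proof is in Appendix \ref{app:A}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:A}]
Take $\theta$ and $R$ from Proposition \ref{prop:energy}. If the constant in \eqref{eq:away} is large enough, \eqref{eq:W} gives $W\ge C_1R\sqrt P$. It also forces $d$ to be so large that $R\le d^{1/4}$. Thus the proposition applies. Since
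\[
\frac{\lambda a}{\lambda+a}\nabla u(X)-X=a\nabla e(X)+(a-|X|)\,n(X),
\]
Lemma \ref{lem:transfer} and \eqref{eq:shell} bound the left side of \eqref{eq:main} by $Ca\,d^{1/4}d^{-3/4}\Delta+2\sqrt K\le C\Delta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:B}}\label{sec:proofB}

\begin{proof}[Proof sketch]
As long as Theorem \ref{thm:A} applies, \eqref{eq:update} is a perturbation of gradient descent on $\frac12\EE|X_k-m|^2$, which contracts both $b_k-m$ and $M_k$. We must show that $\mu_k$ never comes close to $\Gamma$. During an initial period, $b_k-m$ shrinks by at most a constant factor, and \eqref{eq:mean} applies. After that period $\mu_k$ is close to $\mu_\infty$, which is far from $\Gamma$. The induction is carried out in Appendix \ref{app:B}.
\end{proof}

The same appendix proves the following criterion and deduces Corollary \ref{cor:gauss}.

\begin{lemma}\label{lem:aniso}
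Let $\Sigma=\Cov(Y)$ and $\Poin(\nu)\le P$. Suppose that $\Pi_1,\Pi_2$ are orthogonal projections of rank $d_0\ge1$, and that $\tr(\Pi_1\Sigma)\ge\alpha^2\tr(\Pi_2\Sigma)$ with $\alpha>1$. Then
\[
(1+\alpha)\,W_1(\mu_\infty,\Gamma)\ge(\alpha-1)\eta\sqrt{d_0-1}-\sqrt P .
\]
\end{lemma}

\section{Discussion and Conclusion}\label{sec:discussion}

\subsection{Discussion}

In the congested transport model of \cite{milne}, the density of $\sigma$ acts as a speed limit. In high dimension this limit is so uneven that it determines the route. Mixing two independent samples first reduces their distance to the mean, so the route begins with a contraction. The generator follows only the beginning of the route before $\sigma$ is recomputed, and the new route begins with another contraction. In this way congestion creates an averaging effect, even with infinitely many samples. There is no conflict with the fact that $\sup J$ is minimized only at $\mu=\nu$. The algorithm ignores the dependence of $\sigma$ on $\mu$, so it is not gradient descent on $\sup J$.

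Stanczuk et al.\ \cite{stanczuk} argued that Wasserstein GANs succeed because they fail to compute $W_1$. In the setting of Theorem \ref{thm:B}, success also requires that they fail to solve their own penalized problem. An explanation of successful training in that setting must therefore use the restrictions on the critic or its incomplete optimization. The affine critics in Corollary \ref{cor:gauss} are the simplest example.

Our results have limits. The constants are not optimized, and we make no numerical claim at the dimensions of current image benchmarks. The Poincar\'e assumption excludes finite training sets, and also data with a few directions or clusters that carry a fixed fraction of the variance. The generated distribution must have a density. Theorem \ref{thm:B} assumes that the hidden features stay normalized and that the last layer has bounded operator norm. Penalty weights much larger than $\sqrt d$ are not covered. It would be useful to know which sampling rules for the penalty remove the collapse.

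\subsection{Conclusion}

For concentrated distributions in high dimension, a nearly optimal WGAN-GP critic directs generated samples to the mean of the data, unless the generated distribution is close to a moving average of the data. Training with such critics can therefore collapse permanently, even when the model is realizable and starts near the truth. Optimality of the critic does not guarantee convergence of WGAN-GP, and can be the cause of its failure.

\appendix
\section{Proofs}\label{sec:appendix}

We keep the notation of Section \ref{sec:proofs}. In particular, $\EE Y=0$.

\subsection{Proofs of results from Section \ref{sec:sigma}}\label{app:sigma}

\begin{proof}[Proof of Lemma \ref{lem:clock}]
The constants $c,C$ in this proof are independent of $C_1\ge3K$, which we enlarge at the end. By \eqref{eq:W},
\[
T\sqrt P\le\frac{W}{C_1a}\le\frac12,\qquad DT\le\sqrt2KR\le\frac W2 .
\]
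Put $\varsigma_t=(K+t^2P)^{1/2}\ge1$. By \eqref{eq:tensor}, $\Poin(\rho_t)\le\varsigma_t^2$, and this is at most $2K$ for $t\le T$.

By \eqref{eq:W1}, there is a $1$-Lipschitz $\phi$ with $\EE\phi(X)=-W/2$ and $\EE\phi(Z_{t_*})=W/2$. The function $t\mapsto\EE\phi(Z_t)$ is $D$-Lipschitz. Define
\[
\tau(z)=\max\big\{\big||z|-a\big|,\ \phi(z)\big\},\qquad r(t)=\norm{Z_t}_2=\big((1-t)^2a^2+t^2B\big)^{1/2}.
\]

\emph{Early times.} Let $t\le T$. Since $t\le1/2$ and $R^2\le\sqrt d$,
\[
0\le r(t)-(1-t)a\le t^2B/a\le R^2B/a^3\le K^{5/2}.
\]
Together with \eqref{eq:shell}, this gives $\norm{\,|Z_t|-(1-t)a}_2\le C$. Also $\EE\phi(Z_t)\le-W/2+DT\le0$, so $\EE\phi_+(Z_t)\le\varsigma_t$. The pointwise bound
\[
|\tau(z)-at|\le\big||z|-(1-t)a\big|+\phi_+(z)
\]
now gives $|\EE\tau(Z_t)-at|\le C$. By \eqref{eq:conc}, $\EE\exp(|\tau(Z_t)-at|/\sqrt{2K})\le C$. This proves the first assertion for $C_1$ large.

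\emph{Later times.} Let $t\ge T$. We have $a^2-r(t)^2=D^2t\,(2a^2/D^2-t)$ and $a+r(t)\le2D$. Hence $|r(t)-a|\ge\frac12Dt|t-t_*|$. By \eqref{eq:shell},
\[
\EE\tau(Z_t)+2\varsigma_t\ge\max\Big\{\tfrac12Dt|t-t_*|,\ \tfrac12W-D|t-t_*|\Big\}.
\]
We claim that the right side is at least $cR\varsigma_t$.

If $t\le t_*/2$, the first entry is at least $Dt\,t_*/4$. The claim follows because $t_*\ge K^{-2}$, $Dt\ge aT=R$, and $Dt\ge Wt\ge Rt\sqrt P$.

If $t>t_*/2$ and $D|t-t_*|\le W/4$, the second entry is at least $W/4$. If $t>t_*/2$ and $D|t-t_*|>W/4$, the first entry is at least $t_*W/16$. In both cases the claim follows from $W\ge R\sqrt P\ge R\varsigma_t/\sqrt{2K}$.

Thus $\EE\tau(Z_t)\ge(cR-2)\varsigma_t$. Since $\varsigma_t\ge1$, Markov's inequality and \eqref{eq:conc} give
\[
\PP(\tau(Z_t)\le cR/2)\le6e^{2-cR/2}.
\]
This proves the second assertion for $C_1$ large.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:transverse}]
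\emph{Step 1: a weighted inequality at a fixed time.} Fix $t\le T$ and put $\varsigma=\sqrt{2K}$, so that $\theta\varsigma\le1$. In this step, expectations and $L^2$ norms are taken under $\rho_t$. Choose the constant $g_0$ so that $\EE[\omega^{1/2}(g-g_0)]=0$. The Poincar\'e inequality gives
\[
\norm{\omega^{1/2}(g-g_0)}\le\varsigma\norm{\omega^{1/2}\nabla g}+\tfrac12\theta\varsigma\norm{\omega^{1/2}(g-g_0)},
\]
so $\norm{\omega^{1/2}(g-g_0)}\le2\varsigma\norm{\omega^{1/2}\nabla g}$. By \eqref{eq:conc}, $\EE\omega\;\EE\omega^{-1}\le36$. Cauchy--Schwarz then gives
\[
|\EE g-g_0|\,(\EE\omega)^{1/2}\le6\norm{\omega^{1/2}(g-g_0)}.
\]
Combining the two bounds,
\begin{equation}\label{eq:wP}
\norm{\omega^{1/2}(g-\EE g)}\le14\varsigma\norm{\omega^{1/2}\nabla g}.
\end{equation}

\emph{Step 2: definition of $h$.} For $0\le k\le R$, set
\[
h(k)=\EE g(Z_{k/a}),\qquad \cE(k)=\EE\big[(\omega|\nabla g|^2)(Z_{k/a})\big],
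\]
and put $h(k)=h(R)$ for $k>R$. Then $h$ is Lipschitz and $|h|\le L$. By \eqref{eq:ftc} and Cauchy--Schwarz, for almost every $k\le R$,
\begin{equation}\label{eq:hprime}
h'(k)^2\le a^{-2}\,\cE(k)\,\big(\EE e^{2\theta\tau(Z_{k/a})}\big)^{1/2}\norm{X-Y}_4^2\le Ce^{\theta k}\cE(k).
\end{equation}
The last step uses Lemma \ref{lem:clock} and \eqref{eq:moments}.

\emph{Step 3: replacing time by $\tau$.} Fix $k\le R$, and write $Z=Z_{k/a}$ and $\Lambda=|\tau(Z)-k|$. Every $j$ between $k$ and $\tau(Z)$ satisfies $|j-k|\le\Lambda$ and $\omega(Z)\le e^{\theta\Lambda}e^{-\theta j}$. By Cauchy--Schwarz and \eqref{eq:hprime},
\[
\omega(Z)\,|h(\tau(Z))-h(k)|^2\le C\Lambda e^{\theta\Lambda}\int_0^R\mathbf 1_{\{|j-k|\le\Lambda\}}\,\cE(j)\,dj .
\]
Since $\theta\le1/(4C_1)$,
\[
\Lambda e^{\theta\Lambda}\mathbf 1_{\{|j-k|\le\Lambda\}}\le4C_1e^{\Lambda/C_1}e^{-|j-k|/(2C_1)} .
\]
Take expectations, use $\EE e^{\Lambda/C_1}\le C_1$, and combine with \eqref{eq:wP}. This gives
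\[
\EE\big[(\omega|g-h\circ\tau|^2)(Z_{k/a})\big]\le C\cE(k)+C\int_0^Re^{-|j-k|/(2C_1)}\cE(j)\,dj .
\]
Integrating over $k\in[0,R]$ and dividing by $a$ bounds the contribution of $t\le T$ by $C_2\norm{\nabla g}_\omega^2$. For $t\ge T$, use $|g-h\circ\tau|\le2L$.
\end{proof}

For the next two proofs, let $f=e^{-V}$. The bound on $\nabla^2V$ gives
\begin{equation}\label{eq:semi}
f(x+y)\ge f(x)\exp\big(-\nabla V(x)\cdot y-K|y|^2/2\big).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:velocity}]
Since $X-Y=(Z_t-Y)/(1-t)$,
\[
(1-t)\big(v(t,Z_t)-an(Z_t)\big)=\big(|Z_t|-(1-t)a\big)n(Z_t)-\EE[Y\mid Z_t].
\]
By Lemma \ref{lem:clock}, it suffices to bound the last term. Put $s=t/(1-t)\le2R/a$. Conditioning on $Z_t$ is the same as conditioning on $U=X+sY$.

By \eqref{eq:semi}, Jensen's inequality and $\EE Y=0$, the density of $U$ satisfies
\[
p(w)=\int f(w-sy)\,d\nu(y)\ge f(w)e^{-Ks^2B/2}.
\]
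The conditional law $\nu_U$ of $Y$ given $U$ has density $f(U-sy)/p(U)$ with respect to $\nu$. Another use of \eqref{eq:semi} gives
\[
\log\frac{d\nu_U}{d\nu}(Y)=\log\frac{f(X)}{p(X+sY)}\le\Xi:=s\nabla V(X)\cdot Y+\frac{Ks^2}2(|Y|^2+B).
\]
Integrating \eqref{eq:semi} in $x$ shows that $\EE e^{\pm\nabla V(X)\cdot y}\le e^{K|y|^2/2}$ for every $y$. Averaging the two signs and scaling $y$ to zero gives $\EE(\nabla V(X)\cdot y)^2\le K|y|^2$. By independence and \eqref{eq:moments},
\[
\norm{\Xi}_2\le s\sqrt{KB}+Cs^2d\le CR^2 .
\]
For any unit vector $\ell$, the variational inequality for relative entropy and \eqref{eq:conc} give
\[
\frac{\ell\cdot\EE[Y\mid U]}{\sqrt P}\le \operatorname{KL}(\nu_U\,\|\,\nu)+\log\EE e^{\ell\cdot Y/\sqrt P}\le\EE[\Xi\mid U]+\log6 .
\]
Take the supremum over $\ell$, and then the $L^2$ norm.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:transfer}]
Set
\[
S(z)=\nabla V(z)\cdot z-d,\qquad Q(z)=S_+(z)+\sqrt{d+K(|z|^2+B)}\ge1 .
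\]
We use the inequality $\log(1+s)\ge s-s^2$, valid for $s\ge-1/2$.

We first bound $Q$. Apply \eqref{eq:semi} with $y=-sx$ and $s=1/(2\sqrt d)$, multiply by $(1-s)^d$, and integrate in $x$. The result is
\[
\EE\exp\big(sS(X)-s^2(d+K|X|^2/2)\big)\le1 .
\]
The positive part of the exponent therefore has fourth moment at most $24$. With \eqref{eq:moments}, this gives $\norm{Q(X)}_4\le C\sqrt d$.

Next let $t\le1/2$ and $s=t/(1-t)$. The density of $\rho_t$ is $\rho_t(z)=(1+s)^d\,\EE f(z+s(z-Y))$. By \eqref{eq:semi} and Jensen's inequality,
\[
\rho_t(z)\ge f(z)\exp\Big(-sS(z)-s^2\big(d+\tfrac K2(|z|^2+B)\big)\Big).
\]
If $t\le1/(2Q(z))$, then $s\le1/Q(z)$, and the right side is at least $f(z)\exp(-2)$. Integrating over these $t$ shows that $f\le15\,Q\sigma$, where $\sigma$ also denotes the density of $\sigma$.

By H\"older's inequality,
\[
\int|G|^{4/3}d\mu\le\Big(\int\frac{\omega|G|^2}{Q}\,d\mu\Big)^{2/3}\Big(\int\frac{Q^2}{\omega^2}\,d\mu\Big)^{1/3}.
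\]
The first integral is at most $15\norm{G}_\omega^2$. The second is at most $\norm{Q(X)}_4^2\,(\EE e^{4\theta\tau(X)})^{1/2}\le Cd$, by Lemma \ref{lem:clock} at $t=0$. Raising to the power $3/4$ completes the proof.
\end{proof}

\subsection{Proofs of results from Section \ref{sec:proofA}}\label{app:A}

\begin{proof}[Proof of Lemma \ref{lem:relax}]
Clearly $J_2\le J$. Since $\sigma$ has a density, mollification and dominated convergence show that $\sup J$ can be computed over smooth Lipschitz functions. Fix such a function $u$, and let $\delta>0$.

By Vitali's theorem, almost all of the open set $O=\{|\nabla u|<1\}$ is covered by countably many disjoint closed balls $O_j\subset O$ of radius at most $\delta$. The function $u$ is $1$-Lipschitz on each ball. Define
\[
w_j(z)=\min_{y\in\partial O_j}\big(u(y)+|z-y|\big)-u(z)\quad\text{for }z\in O_j,
\]
and $w_j=0$ elsewhere. Then $w_j$ vanishes on $\partial O_j$, is $2$-Lipschitz, and takes values in $[0,2\delta]$. Hence $\tilde u=u+\sum_jw_j$ is Lipschitz, because the sum equals $\sup_jw_j$.

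Inside $O_j$, the function $\tilde u$ is $1$-Lipschitz and decreases at unit rate towards a minimizing $y$. So $|\nabla\tilde u|=1$ almost everywhere in $O$. Outside $O$ we have $\tilde u=u$, and so $\nabla\tilde u=\nabla u$ almost everywhere. The two-sided penalty of $\tilde u$ therefore equals the one-sided penalty of $u$, and $J_2(\tilde u)\ge J(u)-2\delta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:EL}]
Let $\pi$ be the projection onto the closed unit ball, so that $\Phi(p)=\lambda(p-\pi(p))$. The map $p\mapsto p-\pi(p)$ is $1$-Lipschitz. Since $\nabla u-\kappa n=\kappa\nabla e$ and $\lambda\kappa=\lambda+a$, we get $|F|\le|\nabla e|$.

Write $p=\nabla u$ and $q=\pi(p)$. The projection property gives $(p-q)\cdot(q-n)\ge0$, and $|q|\le1$ gives $n\cdot(n-q)\ge|q-n|^2/2$. Therefore
\[
(p-\kappa n)\cdot(q-n)=(p-q)\cdot(q-n)+|q-n|^2+(\kappa-1)\,n\cdot(n-q)\ge\frac{\kappa+1}2|q-n|^2 .
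\]
Thus $|q-n|\le\frac{2\kappa}{\kappa+1}|\nabla e|$. As $F=\nabla e-(q-n)/\kappa$,
\[
F\cdot\nabla e\ge\frac{\kappa-1}{\kappa+1}|\nabla e|^2=\frac a{a+2\lambda}|\nabla e|^2\ge\beta|\nabla e|^2 .
\]

For \eqref{eq:EL}, note that $\Phi$ is the gradient of $\frac\lambda2(|p|-1)_+^2$ and is $\lambda$-Lipschitz. By \eqref{eq:Jflow}, for every real $s$,
\[
\eps\sup J\ge J(u+s\psi)-J(u)\ge s\langle v-\Phi(\nabla u),\nabla\psi\rangle_\sigma-\frac{\lambda s^2}2\norm{\nabla\psi}_\sigma^2 .
\]
Also $\norm{v}_\sigma\le D$, so $\sup J\le\sup_{y\ge0}\big(D(1+y)-\lambda y^2/2\big)\le(\lambda+D)^2/(2\lambda)$. Optimizing in $s$ gives
\[
|\langle v-\Phi(\nabla u),\nabla\psi\rangle_\sigma|\le(\lambda+D)\sqrt\eps\,\norm{\nabla\psi}_\sigma .
\]
Divide by $\lambda+a$ and use $D\le\sqrt2Ka$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:energy}]
Put $\delta=d^{-3/4}\Delta$, so that $\delta\ge d^{-3/4}+\sqrt\eps$. By Lemma \ref{lem:clock} and the choice of $R$,
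\begin{equation}\label{eq:far}
\sup_{T\le t\le1}\EE\omega(Z_t)\le \exp(-\theta R/C_1)+C_1\exp(-R/C_1)\le Cd^{-20}.
\end{equation}

\emph{Step 1: the source term.} By \eqref{eq:moments}, $\norm{\xi(t,Z_t)}_4\le C$ for all $t<1$. Use Lemma \ref{lem:velocity} and $\omega\le1$ for $t\le T$. Use Cauchy--Schwarz and \eqref{eq:far} for $t\ge T$. This gives
\begin{equation}\label{eq:source}
\norm{\xi}_\omega^2\le C\,T\,\frac{PR^4}{a^2}+Cd^{-10}\le CPR^5d^{-3/2}\le C\delta^2 .
\end{equation}

\emph{Step 2: truncation.} Taking $\psi=e$ in \eqref{eq:EL} and using \eqref{eq:mono} gives $\norm{\nabla e}_\sigma\le C$. By \eqref{eq:ftc}, for every $t\in[0,1]$,
\[
\EE|e(X)-e(Z_t)|\le D\norm{\nabla e}_\sigma\le C\sqrt d .
\]
Add a constant to $u$ so that $\EE e(Y)=0$. By independence and Jensen's inequality, $\EE|e(X)|\le\EE|e(X)-e(Y)|$. Hence $\int|e|\,d\sigma\le C\sqrt d$.

Let $L=d^4$, let $g=\max\{-L,\min\{e,L\}\}$, and let $A=\{|e|\ge L\}$. Then $\sigma(A)\le Cd^{-7/2}$, and $\nabla(e-g)=\mathbf 1_A\nabla e$ almost everywhere. Taking $\psi=e-g$ in \eqref{eq:EL} and using \eqref{eq:mono} gives
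\begin{equation}\label{eq:trunc}
\beta\norm{\nabla(e-g)}_\sigma\le\norm{\mathbf 1_A\xi}_\sigma+C\sqrt\eps\le C\sigma(A)^{1/4}+C\sqrt\eps\le C\delta .
\end{equation}

\emph{Step 3: the weighted test function.} Let $h$ be given by Lemma \ref{lem:transverse} for $g$, and define
\[
\psi(z)=\omega(z)g(z)+\theta\int_0^{\tau(z)}\exp(-\theta j)\,h(j)\,dj .
\]
This function is Lipschitz, and
\[
\nabla\psi=\omega(\nabla e-\chi),\qquad\text{where}\qquad \chi=\nabla(e-g)+\theta(g-h\circ\tau)\nabla\tau .
\]
Write $x=\norm{\nabla e}_\omega$. Lemma \ref{lem:transverse}, \eqref{eq:far}, \eqref{eq:trunc} and the choice of $\theta$ give
\[
\norm{\chi}_\omega\le C\delta+\theta\sqrt{C_2}\,x+CLd^{-10}\le\frac\beta2x+C\delta .
\]
By \eqref{eq:mono},
\[
\langle F,\nabla\psi\rangle_\sigma\ge\beta x^2-x\norm{\chi}_\omega\ge\frac\beta2x^2-C\delta x .
\]
Since $\omega\le1$, we have $\norm{\nabla\psi}_\sigma\le x+\norm{\chi}_\omega$. By \eqref{eq:EL} and \eqref{eq:source},
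\[
\langle F,\nabla\psi\rangle_\sigma\le\big(\norm{\xi}_\omega+C\sqrt\eps\big)\big(x+\norm{\chi}_\omega\big)\le C\delta(x+\delta).
\]
Together these give $x^2\le C\delta x+C\delta^2$, and hence $x\le C\delta$.
\end{proof}

\paragraph{Exact maximizers.}
Let $\mathcal G$ be the closure in $L^2(\sigma;\RR^d)$ of the gradients of Lipschitz functions. Formula \eqref{eq:Jflow} extends $J$ to a continuous concave functional on $\mathcal G$ that tends to $-\infty$ at infinity. It therefore attains its maximum. Under \eqref{eq:away} this maximum is positive, since it is at least $W_1(\mu,\nu)$. Every maximizer is thus a limit of gradients of $\eps_j$-optimal critics with $\eps_j\to0$. A subsequence converges $\sigma$-almost everywhere, and hence $\mu$-almost everywhere because $f\le15\,Q\sigma$. Fatou's lemma gives \eqref{eq:main} with $\eps=0$. The proof of Theorem \ref{thm:B} uses the critics only through \eqref{eq:main}, so it also covers exact maximizers.

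\subsection{Proofs of results from Section \ref{sec:proofB}}\label{app:B}

\begin{proof}[Proof of Theorem \ref{thm:B}]
In this proof $C$ is the constant in the statement, which is chosen last. The constants $K',C_A,C',C''$ depend only on $K$.

\emph{Step 1: when Theorem \ref{thm:A} applies.} The measure $\mu_k$ is a convolution with $\cN(0,\eta^2I)$, so its potential $V_k$ is smooth and satisfies
\[
\nabla^2V_k(x)=\eta^{-2}I-\eta^{-4}\Cov(M_kH_k\mid X_k=x)\preceq K^2I .
\]
Also $\Poin(\mu_k)\le K^3+K^2$, $\norm{M_k}_F\le K\sqrt d$, and $K^{-1}I\preceq\Sigma_k:=\Cov(H_k)\preceq KI$. Thus, if $|b_k|\le2K\sqrt d$, assumptions 1--3 of Theorem \ref{thm:A} hold with some $K'$ in place of $K$. Let $C_A$ be the corresponding constant. Call $k$ \emph{good} if
\[
|b_k|\le2K\sqrt d\qquad\text{and}\qquad W_1(\mu_k,\Gamma)\ge C_A\Delta .
\]
Since $\Delta\ge\sqrt P\log d$, Theorem \ref{thm:A} applies at every good step.

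\emph{Step 2: a good step contracts.} Let $k$ be good, and put $s_k=\gamma(\lambda^{-1}+\norm{X_k}_2^{-1})$. Then $s/\sqrt{K'}\le s_k\le s\sqrt{K'}$, and $s_k\le1/(2K)$ if $C$ is large. Theorem \ref{thm:A} gives
\[
\gamma\nabla u_k(X_k)=s_k(X_k+\zeta_k),\qquad\norm{\zeta_k}_{4/3}\le C_A\Delta .
\]
If $\norm{A}_F=1$, then $\norm{AH_k}_2\le\sqrt K$, and $y\mapsto|Ay|$ is $1$-Lipschitz. By \eqref{eq:conc}, $\norm{AH_k}_4$ is bounded in terms of $K$. H\"older's inequality then gives, for some $C'\ge C_A$,
\[
\norm{\EE[\zeta_kH_k^\top]}_F=\sup_{\norm{A}_F=1}\EE[\zeta_k\cdot AH_k]\le C'\Delta .
\]
We have $\EE X_k=b_k$ and $\EE[X_kH_k^\top]=M_k\Sigma_k$. Projection onto a convex set containing $0$ does not increase the norm. Therefore
\[
|b_{k+1}-(1-s_k)b_k|\le C's_k\Delta,\qquad
\norm{M_{k+1}}_F\le(1-s_k/K)\norm{M_k}_F+C's_k\Delta .
\]

\emph{Step 3: every step is good.} Suppose that all $j<k$ are good, and let $\ell_k=\sum_{j<k}s_j$. Iterating the last display gives
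\begin{equation}\label{eq:iter}
\Big|b_k-b_0\prod_{j<k}(1-s_j)\Big|\le C'\Delta,\qquad
\norm{M_k}_F\le K\sqrt d\,e^{-\ell_k/K}+KC'\Delta .
\end{equation}
Coupling $X_k$ with $\eta N$, we obtain, for some $C''\ge1$,
\begin{equation}\label{eq:close}
W_2(\mu_k,\mu_\infty)\le|b_k|+\sqrt K\norm{M_k}_F\le C''\big(\sqrt d\,e^{-\ell_k/K}+\Delta\big).
\end{equation}
Define $\ell_*$ by $C''e^{-\ell_*/K}=1/(4K)$. The assumption on $b_0$ implies $\Delta\le K\sqrt d/C$. We may therefore choose $C$ so large that
\[
(C'+C'')\Delta\le\frac{\sqrt d}{4K}\qquad\text{and}\qquad Ce^{-2\ell_*}\ge2C' .
\]
Then \eqref{eq:iter} gives $|b_k|\le2K\sqrt d$. If $\ell_k\le\ell_*$, we use \eqref{eq:mean} and $1-s_j\ge e^{-2s_j}$ to get
\[
W_1(\mu_k,\Gamma)\ge|b_k|\ge e^{-2\ell_*}C\Delta-C'\Delta\ge C_A\Delta .
\]
If $\ell_k>\ell_*$, then \eqref{eq:close} gives
\begin{equation}\label{eq:stay}
W_1(\mu_k,\Gamma)\ge W_1(\mu_\infty,\Gamma)-W_2(\mu_k,\mu_\infty)\ge\frac{\sqrt d}{2K}\ge C_A\Delta .
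\end{equation}
So $k$ is good. The argument includes $k=0$, and by induction every step is good.

Since $\ell_k\ge sk/\sqrt{K'}$, the first conclusion follows from \eqref{eq:close}. The second follows from \eqref{eq:stay}, because $\nu\in\Gamma$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:aniso}]
The function $\phi(z)=|\Pi_1z|-\alpha|\Pi_2z|$ is $(1+\alpha)$-Lipschitz. Put $c_t=\sum_{j\ge0}t^2(1-t)^{2j}\le1$. The measure $\nu^t$ has mean zero, covariance $c_t\Sigma$, and Poincar\'e constant at most $c_tP$. By \eqref{eq:shell},
\[
\int\phi\,d\nu^t\ge\sqrt{c_t\tr(\Pi_1\Sigma)}-\sqrt P-\alpha\sqrt{c_t\tr(\Pi_2\Sigma)}\ge-\sqrt P .
\]
Under $\mu_\infty$, the variables $|\Pi_1z|$ and $|\Pi_2z|$ have the same law, with second moment $\eta^2d_0$ and variance at most $\eta^2$. Hence $\int\phi\,d\mu_\infty\le-(\alpha-1)\eta\sqrt{d_0-1}$. Now apply \eqref{eq:W1}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gauss}]
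Apply Lemma \ref{lem:aniso} with $\Pi_1=M_*$, $\Pi_2=I-M_*$, $\alpha=\sqrt2$ and $P=2$. For large $d$, the assumptions of Theorem \ref{thm:B} then hold with some $K\ge2$ depending only on $\lambda$ and $\eta$. Its proof is unchanged if we project onto the smaller ball $\{\norm{M}_{\rm op}\le2\}$. With $\eps=d^{-3/2}$ we have $\Delta\le3\log^{5/2}d$, so the condition on $b_0$ holds for large $d$. This proves the first assertion.

For the second, suppose $M_k=M_*$ and $b_k\ne0$. Then $\mu_k$ is the translate of $\nu$ by $b_k$, and $W_1(\mu_k,\nu)=|b_k|$. Since $\nu$ has full support, a solution of \eqref{eq:W1} satisfies $u(y+b_k)-u(y)=|b_k|$ for all $y$. This forces $\nabla u=b_k/|b_k|$ almost everywhere. The best affine critic for $J$ has gradient $(1+|b_k|/\lambda)\,b_k/|b_k|$.

In both cases the gradient is constant, so $M_{k+1}=M_*$ because $\EE H_k=0$. Taking $C$ large enough that $\gamma\le\lambda$, we also have in both cases that either $|b_{k+1}|\le|b_k|-\gamma$ or $|b_{k+1}|\le\gamma$. The assertion follows.
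\end{proof}

\end{document}
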